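# Nonconvex Market Equilibria: Critical Prices without Extremality Assumptions and the Number of Replicas Needed to Compute Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grübel et al. (2022) decide whether a market with nonconvex players has a competitive equilibrium by testing one critical price at a welfare optimum. They assume that every price is either known or belongs to a good whose trades are extremal. We remove this assumption. Consider a polyhedron of candidate prices and a convex cone containing the possible changes of trade, subject to a boundedness condition that can always be met. Let $\delta$ be the largest dimension of a Pareto-efficient face of the polyhedron, after projection onto the span of the cone. Given a welfare optimum, one global optimization problem with $\delta$ replicas of the nonconvex players yields a critical price, as a limit if the optimum is not attained. The earlier theorem belongs to the case $\delta=0$. If strategy sets are accessible only through a global solver, then $\delta$ is optimal for every such polyhedron and cone: with fewer replicas, no bounded number of solver calls decides existence, even with arbitrary objectives and randomization. For mixed-integer convex players with $b$ binary variables and fixed $\delta\ge 2$, the worst-case expected number of calls with fewer than $\delta$ replicas is $\Theta(b)$, not counting convex subproblems.

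*Key words and phrases.* Nonconvex games, Existence, Equilibrium computation, Oracle complexity, Energy markets.

## 1. Introduction

Markets for power and gas contain players who switch lines, start up plants, or obey nonlinear flow laws. Such markets need not have a competitive equilibrium, so existence has to be decided instance by instance. By Harks (2020), an equilibrium exists exactly if the welfare problem and its Lagrangian dual are solvable with equal values. Once a welfare optimum is known, it remains to find a supporting price or to show that there is none.

Grübel et al. (2022) reduce this task to a single test. They enclose the equilibrium prices in a box and show that only one critical price has to be examined. This needs a technical assumption: whenever the price of a good is not fixed by the box, the players must trade extremal amounts of it, all in the same direction. The assumption can fail as soon as one producer operates at a breakpoint of a piecewise linear cost function.

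Without it, one can solve the dual problem by cutting planes. For rational polyhedral data this is exact; see Grötschel et al. (1988) and, for markets, Paes Leme and Wong (2015) and Harks (2020). Dadush et al. (2026) handle real polyhedral data. In these results the number of oracle calls depends on an encoding length or a condition number, and nonpolyhedral problems are not covered. Dadush et al. (2026, Proposition 1.1) also show that no deterministic method solves linear programs with a number of separation calls bounded in terms of the dimension alone.

A second approach comes from semi-infinite optimization. Helly-type theorems reduce a convex problem in $n$ variables to subproblems with $n$ constraints; see Ben-Tal et al. (1979) and Borwein (1981). Directions on which the constraints do not depend can be discarded first, as in the support rank of Schildbach et al. (2013). For markets, this leads to problems with several copies, or *replicas*, of the nonconvex players. These reductions do not explain the theorem of Grübel et al. (2022), which needs no replica even for a box of large dimension. Nor do they say whether several calls with fewer replicas could do the same work.

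Our first main contribution is a critical price theorem that needs neither price bounds nor extremal trades (Theorem 3.4). It uses $\delta$ replicas, where $\delta$ is computed from whatever polyhedral price information and conic trade information is available. The technical assumption implies $\delta=0$, and we then obtain the same critical price as before. The compactness argument in the proof is the classical one. What we add is the reduction from the dimension of the price set to $\delta$.

Our second main contribution is that $\delta$ is the exact threshold if strategy sets are accessed only through a global solver (Theorem 4.1). With fewer than $\delta$ replicas per call, no bounded number of calls suffices, whichever objectives are used. Moreover, a bounded number of price tests suffices if and only if $\delta=0$. For mixed-integer convex players and fixed $\delta$, we also determine the number of calls needed below the threshold up to a constant factor (Theorem 5.1). All these results count global solves, not running time.

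Section 2 introduces the model and the number $\delta$. Section 3 constructs the critical price, and Section 4 proves the lower bounds. Mixed-integer players are treated in Section 5 and energy networks in Section 6. Section 7 concludes.

## 2. The Market Equilibrium Problem

Let $I$ be a finite set of price-taking players. At a price $\pi\in\mathbb R^n$, player $i$ solves
$$\min_{y_i}\quad c_i(y_i)+\pi^\top h_i(y_i)\quad\text{s.t.}\quad y_i\in Y_i. \tag{1}$$
The nonempty sets $Y_i$ and the functions $c_i:Y_i\to\mathbb R$ and $h_i:Y_i\to\mathbb R^n$ are arbitrary. A pair $(y,\pi)$ is a *market equilibrium* if every $y_i$ solves (1) and $\sum_{i\in I}h_i(y_i)=0$. The welfare problem is
$$\min_y\quad\sum_{i\in I}c_i(y_i)\quad\text{s.t.}\quad y_i\in Y_i\ \ (i\in I),\qquad\sum_{i\in I}h_i(y_i)=0. \tag{WFP}$$

**Proposition 2.1** (Harks (2020), Theorem 2.3; Grübel et al. (2022), Corollary 3.3)**.** *If $(y,\pi)$ is a market equilibrium, then $y$ solves (WFP), and $(y^*,\pi)$ is a market equilibrium for every global solution $y^*$ of (WFP).*

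We therefore fix a global solution $y^*$ of (WFP). The result that we improve is the following.

**Theorem 2.2** (Grübel et al. (2022), Theorem 3.5)**.** *Let all equilibrium prices lie in a nonempty box with bounds $\pi_j^-\le\pi_j^+$. Suppose that every good $j$ satisfies one of these conditions:*

- (a) $\pi_j^-=\pi_j^+$;
- (b) $\pi_j^+<\infty$, *and $y_i^*$ minimizes $(h_i)_j$ over $Y_i$ for all $i$;*
- (c) $\pi_j^->-\infty$, *and $y_i^*$ maximizes $(h_i)_j$ over $Y_i$ for all $i$;*
- (d) *both bounds are infinite, and $(h_i)_j$ is constant on $Y_i$ for all $i$.*

*Let $\hat\pi_j$ be $\pi_j^+$ in Cases (a) and (b), $\pi_j^-$ in Case (c), and $0$ in Case (d). Then an equilibrium exists if and only if $(y^*,\hat\pi)$ is one.*

Their Corollary 3.7 exempts players from (b)–(d) if their KKT conditions characterize optimality and hold at $\hat\pi$. To cover this as well, we single out a set $N\subseteq I$ of players to be tested, typically the nonconvex ones. For $y\in Y_N:=\prod_{i\in N}Y_i$, put
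$$\Delta c(y):=\sum_{i\in N}\big(c_i(y_i)-c_i(y_i^*)\big),\qquad \Delta h(y):=\sum_{i\in N}\big(h_i(y_i)-h_i(y_i^*)\big),$$
$$g(y,\pi):=\Delta c(y)+\pi^\top\Delta h(y).$$
All $y_i^*$ with $i\in N$ are best responses to $\pi$ if and only if $g(\cdot,\pi)\ge0$ on $Y_N$. We write $\operatorname{ri}$ for the relative interior.

**Definition 2.3.** *Price information* consists of a set $N\subseteq I$, a nonempty polyhedron $\Pi\subseteq\mathbb R^n$, and a convex cone $K\subseteq\mathbb R^n$ containing $0$, such that:

- (P1) if an equilibrium exists, then $\Pi$ contains an equilibrium price;
- (P2) for $i\notin N$, the strategy $y_i^*$ is a best response to every $\pi\in\Pi$;
- (P3) $\Delta h(y)\in K$ for all $y\in Y_N$;
- (P4) some $a\in\operatorname{ri}K$ satisfies $\sup_{\pi\in\Pi}a^\top\pi<\infty$.

This places no restriction on the market, since $N=I$ and $\Pi=K=\mathbb R^n$ always qualify. For any $\Pi$, the choice $K=\mathbb R^n$ satisfies (P3) and (P4) with $a=0$.

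The function $g$ depends on $\pi$ only through its orthogonal projection onto $W:=\operatorname{span}K$. Let the polyhedron $P\subseteq W$ be the projection of $\Pi$. For $\nu\in W$, let $F(\nu)$ be the possibly empty face of $P$ on which $p\mapsto\nu^\top p$ is maximal.

**Definition 2.4.** The *efficient dimension* of $(\Pi,K)$ is
$$\delta:=\max\{\dim F(\nu):\ \nu\in\operatorname{ri}K,\ F(\nu)\neq\emptyset\}.$$

By (P4), $\delta$ is well defined, and $0\le\delta\le\dim P\le n$. The faces in the definition are the Pareto-efficient faces of $P$, where one price is better than another if it makes all changes of trade in $K$ at least as expensive.

## 3. Existence of Equilibria

Fix price information and $a$ as in (P4). Choose $\varepsilon>0$ such that $a+w\in\operatorname{ri}K$ for all $w\in W$ with $\|w\|\le\varepsilon$, and define
$$\psi(p):=a^\top p-\varepsilon\sqrt{1+\|p\|^2},\qquad p\in W.$$
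This function is strictly concave, its gradient lies in $\operatorname{ri}K$ everywhere, and its superlevel sets in $P$ are compact. For $B\subseteq Y_N$, let
$$P(B):=\{p\in P: g(y,p)\ge0\text{ for all }y\in B\},\qquad v(B):=\sup_{p\in P(B)}\psi(p).$$
If $P(B)$ is empty, then $v(B)=-\infty$. Otherwise the supremum is attained at a unique point $p(B)$. Proposition 2.1, (P1), and (P2) give
$$\text{an equilibrium exists}\iff P(Y_N)\neq\emptyset, \tag{2}$$
and every $\pi\in\Pi$ whose projection lies in $P(Y_N)$ is an equilibrium price.

We first show that $\delta$ strategies are enough to describe an optimum.

**Lemma 3.1.** *If $F(\nu)\ne\emptyset$, then $F(\nu+w)=F(\nu)$ for all sufficiently small $w\in W$ for which $w^\top p$ is constant on $F(\nu)$.*

*Proof.* Write $P=\operatorname{conv}V+\operatorname{cone}R$ with finite sets $V$ and $R$. The face $F(\nu)$ is generated by the points of $V$ that maximize $\nu^\top p$ and the vectors of $R$ orthogonal to $\nu$. Adding $w$ preserves the equalities satisfied by these generators. The other generators satisfy finitely many strict inequalities, which persist for small $w$. □

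**Lemma 3.2.** *Let $B\subseteq Y_N$ be finite, and let $\varphi:W\to\mathbb R$ be concave and differentiable with all gradients in $\operatorname{ri}K$. If $\bar p$ maximizes $\varphi$ over $P(B)$, then it maximizes $\varphi$ over $P(B')$ for some $B'\subseteq B$ with $|B'|\le\delta$.*

*Proof.* Let $B_0:=\{y\in B:g(y,\bar p)=0\}$. For $\lambda\in\mathbb R^{B_0}_{\ge0}$, put
$$\nu(\lambda):=\nabla\varphi(\bar p)+\sum_{y\in B_0}\lambda_y\Delta h(y).$$
This vector lies in $\operatorname{ri}K+K\subseteq\operatorname{ri}K$. Call $\lambda$ a multiplier if $\bar p\in F(\nu(\lambda))$. Since all constraints are linear, the KKT theorem provides a multiplier. For every multiplier $\lambda$ and every $p\in P(\operatorname{supp}\lambda)$, we have
$$\varphi(p)-\varphi(\bar p)\le\nabla\varphi(\bar p)^\top(p-\bar p)=\nu(\lambda)^\top(p-\bar p)-\sum_{y\in B_0}\lambda_y\,g(y,p)\le0.$$
It thus suffices to find a multiplier with at most $\delta$ positive entries.

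Choose a multiplier $\lambda$ for which $F:=F(\nu(\lambda))$ has the largest dimension and, subject to this, the support is smallest. Suppose that $|\operatorname{supp}\lambda|>\delta$. As $\dim F\le\delta$, there is a vector $\alpha\ne0$ supported in $\operatorname{supp}\lambda$ such that $w:=\sum_y\alpha_y\Delta h(y)$ is orthogonal to $F-F$. We may assume that $\alpha$ has a negative entry. Then
$$\{t\ge0:\ \lambda+t\alpha\ge0,\ F\subseteq F(\nu(\lambda)+tw)\}$$
is compact and contains $0$. Let $\bar t$ be its maximum. The vector $\lambda+\bar t\alpha$ is a multiplier. Its face contains $F$ and hence equals $F$ by the choice of $\lambda$. If it had the same support as $\lambda$, Lemma 3.1 would allow us to increase $\bar t$. So its support is smaller, a contradiction. □

**Lemma 3.3.** *Let $B\subseteq Y_N$ be arbitrary and let $\theta>v(B)$ be real. Then $v(B')<\theta$ for some $B'\subseteq B$ with $|B'|\le\delta+1$. If $P(B)\neq\emptyset$, one can take $|B'|\le\delta$.*

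*Proof.* The open sets $\{p:g(y,p)<0\}$, $y\in B$, cover the compact set $\{p\in P:\psi(p)\ge\theta\}$. Hence there is an inclusion-minimal finite set $B_1\subseteq B$ with $v(B_1)<\theta$. If $P(B_1)\ne\emptyset$, which holds in particular if $P(B)\neq\emptyset$, we apply Lemma 3.2 to $\psi$ and are done.

Otherwise, pick $y\in B_1$ and put $B_2:=B_1\setminus\{y\}$. By minimality, $P(B_2)$ is a nonempty polyhedron. The affine function $g(y,\cdot)$ is negative on it and thus has a negative maximum there. For large $\rho>0$, the function $\varphi:=\psi+\rho\,g(y,\cdot)$ therefore has a maximum over $P(B_2)$ that is smaller than $\theta$. It is attained because $\varphi\le\psi$ on $P(B_2)$. By Lemma 3.2, $\varphi$ has the same maximum over $P(B_3)$ for some $B_3\subseteq B_2$ with $|B_3|\le\delta$. Since $\psi\le\varphi$ on $P(B_3\cup\{y\})$, the set $B':=B_3\cup\{y\}$ satisfies $v(B')<\theta$. □

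We now define the *replica problem*
$$v^*:=\inf_{y^1,\dots,y^\delta\in Y_N}\ v(\{y^1,\dots,y^\delta\}). \tag{RP}$$
For $\delta=0$, this means $v^*=v(\emptyset)$. Suppose that $v^*>-\infty$, and let $(B_m)$ be a minimizing sequence of sets in (RP), which may be constant if the infimum is attained. The points $p(B_m)$ lie in the compact set $\{p\in P:\psi(p)\ge v^*\}$. A *critical price* is any $\hat\pi\in\Pi$ whose projection is an accumulation point of $(p(B_m))$.

**Theorem 3.4.** *Let $y^*$ be a global solution of (WFP), and let $(N,\Pi,K)$ be any price information. If $v^*=-\infty$, then no market equilibrium exists. Otherwise, for every critical price $\hat\pi$, a market equilibrium exists if and only if $(y^*,\hat\pi)$ is one.*

*Proof.* Suppose that an equilibrium exists. By (2), the point $p^\circ:=p(Y_N)$ is defined. It lies in every $P(B)$, so $v^*\ge\psi(p^\circ)>-\infty$. Lemma 3.3 gives $v^*=\psi(p^\circ)$.

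Let $p_m\in P(B_m)$ be any points with $\psi(p_m)\ge v^*$, for instance $p_m=p(B_m)$. Let $p'$ be an accumulation point, so that $\psi(p')\ge v^*$. Since $(p_m+p^\circ)/2\in P(B_m)$ and $v(B_m)\to v^*$, we have $\psi((p'+p^\circ)/2)\le v^*$. Strict concavity forces $p'=p^\circ$. Thus $\hat\pi$ projects to $p^\circ\in P(Y_N)$ and is an equilibrium price. The converse is immediate. □

Next, we identify the case in which no replica is needed.

**Proposition 3.5.** *We have $\delta=0$ if and only if some $\hat p\in P$ satisfies*
$$z^\top(\hat p-p)\ge0\quad\text{for all }z\in K,\ p\in P. \tag{3}$$
*In this case, the critical prices are the points of $\Pi$ that project to $\hat p$.*

*Proof.* Assume (3), and let $\nu\in\operatorname{ri}K$. Then $\hat p\in F(\nu)$. For $p\in F(\nu)$, the linear function $z\mapsto z^\top(\hat p-p)$ is nonnegative on $K$ and vanishes at $\nu$. It therefore vanishes on $W$, so $p=\hat p$. Hence $\delta=0$. Moreover, $p(\emptyset)\in F(\nabla\psi(p(\emptyset)))=\{\hat p\}$, which proves the last claim.

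Conversely, let $\delta=0$ and $F(a)=\{\hat p\}$. The set of $\nu\in\operatorname{ri}K$ with $\hat p\in F(\nu)$ is closed in $\operatorname{ri}K$, and it is open by Lemma 3.1. It thus equals $\operatorname{ri}K$, and (3) follows by continuity. □

To recover Theorem 2.2, let $N=I$ and let $\Pi$ be the box. Let $K$ be the product of the cones $\mathbb R$, $\mathbb R_{\ge0}$, $\mathbb R_{\le0}$, and $\{0\}$ for the goods in Cases (a), (b), (c), and (d), respectively. The price of Theorem 2.2 satisfies (3), so $\delta=0$ and this price is critical in our sense. For Corollary 3.7 of Grübel et al. (2022), remove the exempted players from $N$ and intersect the box with the polyhedron of prices that satisfy their KKT conditions.

**Example 3.6.** Let $n=1$. Player 0 has $Y_0=\mathbb R$, $h_0(y_0)=y_0$, and $c_0(y_0)=\max\{0,-3y_0\}$. Player 1 has three strategies, with $(h_1,c_1)$ equal to $(0,0)$, $(1,-1)$, and $(-1,2)$. Zero trade is welfare optimal, and player 0 accepts it exactly at the prices in $\Pi=[0,3]$. The equilibrium prices form the interval $[1,2]$, so testing the endpoints of $\Pi$ does not reveal them. With $N=\{1\}$, $K=\mathbb R$, and $a=0$, we have $\delta=1$. Problem (RP) selects the strategy $(1,-1)$ and gives $\hat\pi=1$.

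Theorem 3.4 and Proposition 2.1 prove the correctness of the following method.

**Algorithm 1:** Deciding existence with $\delta$ replicas

1. Compute a global solution $y^*$ of (WFP). If there is none, return "no equilibrium".
2. Choose price information and solve (RP). If $v^*=-\infty$, return "no equilibrium".
3. Compute a critical price $\hat\pi$. If $y_i^*$ is a best response to $\hat\pi$ for all $i\in N$, return $(y^*,\hat\pi)$. Otherwise, return "no equilibrium".

**Remark 3.7.** (a) Let $\Psi(z):=\sup_{p\in P}(\psi(p)+p^\top z)$, a convex function. Dualizing the finitely many linear constraints that define $v$ turns (RP) into
$$\inf\ \sum_{j=1}^\delta\lambda_j\Delta c(y^j)+\Psi\Big(\sum_{j=1}^\delta\lambda_j\Delta h(y^j)\Big)\quad\text{s.t.}\quad\lambda\ge0,\ \ y^1,\dots,y^\delta\in Y_N.$$
This is a welfare problem with $\delta$ scalable replicas and one convex trader.

(b) If (RP) is not attained, exact optimal values can replace the minimizing sequence. Suppose that an equilibrium exists, and let $u\in W$. The proof of Theorem 3.4 shows that
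$$u^\top p^\circ=\inf_{B\subseteq Y_N,\,|B|\le\delta}\ \max\{u^\top p:\ p\in P(B),\ \psi(p)\ge v^*\}.$$
Hence $\dim W$ further optimal values of problems with $\delta$ replicas give a single candidate. An equilibrium exists exactly if this candidate lies in $P$ and passes the test in Step 3.

## 4. Optimality of the Number of Replicas

We now ask whether many smaller problems could replace (RP). An algorithm is given $y^*$, the price information, the functions $c_i$ and $h_i$ on their ambient spaces, and the complete problems of the players outside $N$. It learns about $Y_N$ only from a global solver.

In a *$k$-solve*, the algorithm submits an arbitrary extended-real function $\Phi(y^1,\dots,y^k)$ and receives a minimizer over $Y_N^k$. Ties are broken by a fixed order that does not depend on $Y_N$. No regularity is required of $\Phi$, so it can encode side constraints and auxiliary variables. A *price test* is a $1$-solve with $\Phi=g(\cdot,\pi)$ for some $\pi\in\mathbb R^n$. The algorithm may be adaptive and randomized, and all other computations are free.

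In this section $Y_N$ is finite, so minimizers exist. Given $y^*$, Algorithm 1 then uses one $\delta$-solve and one price test, or only the test if $\delta=0$.

**Theorem 4.1.** *Let $\Pi$ be any nonempty polyhedron and $K\ni0$ any convex cone satisfying (P4), with efficient dimension $\delta$. Let $T\ge1$. Consider the markets with a convex player $0$ and a player $1$ with finitely many strategies for which $(\{1\},\Pi,K)$ is price information. In each of the following cases, no algorithm decides existence correctly with probability at least $2/3$ on all these markets:*

- (a) *$\delta\ge1$, and the algorithm uses only price tests, at most $T$ of them;*
- (b) *$1\le k<\delta$, and the algorithm uses only $k$-solves, at most $T$ of them.*

*In Case (b), this remains true if $Y_1\subseteq\{0,1\}^b$ for some $b=O(T\delta^2\log\delta)$.*

Thus Condition (3) is the weakest assumption on $(\Pi,K)$ under which a bounded number of price tests decides existence, and under it one test is enough.

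Both parts use the averaging principle of Yao (1977). We construct a random market on which every deterministic algorithm succeeds with probability less than $2/3$.

### 4.1. From Linear Inequalities to Markets

Fix $1\le e\le\delta$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^e$. A *cut* is a pair $(\zeta,\gamma)\in\mathbb B\times\mathbb R$. A point $\xi\in\mathbb R^e$ *satisfies* it if $\gamma+\xi^\top\zeta\ge0$.

Choose $\nu\in\operatorname{ri}K$ with $\dim F(\nu)=\delta$, a point $p^0\in\operatorname{ri}F(\nu)$, and a matrix $U$ with $e$ orthonormal columns parallel to $F(\nu)$. Choose $\rho>0$ with $p^0+\rho U\mathbb B\subseteq F(\nu)$. After multiplying $\nu$ by a large number, we also have $\nu+\rho^{-1}U\mathbb B\subseteq K$.

For a finite family $S$ of cuts, define a market $\mathcal M(S)$ as follows. Player 0 has
$$h_0(y_0)=y_0,\qquad c_0(y_0)=\sup_{\pi\in\Pi}(-\pi^\top y_0),\qquad Y_0=\{y_0\in\mathbb R^n:c_0(y_0)<\infty\}.$$
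Player 1 has a null strategy with $h_1=0$ and $c_1=0$. For each cut $(\zeta,\gamma)\in S$, this player also has a strategy with
$$h_1=\nu+\rho^{-1}U\zeta,\qquad c_1=\gamma-(p^0)^\top h_1.$$
At a price $\pi$, the objective value of this strategy is
$$\gamma+\xi(\pi)^\top\zeta+\nu^\top(\pi-p^0),\qquad\text{where }\xi(\pi):=\rho^{-1}U^\top(\pi-p^0). \tag{4}$$
Let $y^*$ consist of $y_0=0$ and the null strategy.

**Lemma 4.2.** *Suppose that each cut in $S$ is satisfied by some point of $\mathbb B$. Then $y^*$ solves (WFP) for $\mathcal M(S)$, and $(\{1\},\Pi,K)$ is price information. An equilibrium exists if some point of $\mathbb B$ satisfies all cuts. None exists if no point of $\mathbb R^e$ does.*

*Proof.* The last term of (4) is nonpositive on $\Pi$. For $\xi\in\mathbb B$, take $\pi\in\Pi$ with projection $p^0+\rho U\xi$. Then this term vanishes and $\xi(\pi)=\xi$.

A feasible point of (WFP) that uses a cut has cost $c_1+\sup_{\pi\in\Pi}\pi^\top h_1$. By the previous paragraph and the hypothesis, this cost is nonnegative. Hence $y^*$, which has cost $0$, is optimal.

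By the separation theorem, $y_0=0$ is a best response to $\pi$ exactly if $\pi\in\Pi$. This gives (P2) and, with Proposition 2.1, (P1). Property (P3) holds by construction. The remaining claims follow from (4) and the first paragraph. □

### 4.2. Price Tests

*Proof of Theorem 4.1(a).* Take $e=1$, and identify each strategy of player 1 with its vector $(h_1,c_1)$. Put $\eta:=1/(100T)$ and $\xi_0:=0$. For $\ell=1,\dots,T+1$, draw $\xi_\ell$ uniformly from the interval with center $\xi_{\ell-1}$ and radius $\eta^{\ell-1}/4$. Level $\ell$ of $S$ consists of the two cuts
$$2^{-\ell}\big(\sigma_\ell\eta^\ell\pm(\xi-\xi_\ell)\big)\ge0.$$
Here $\sigma_\ell=1$ for $\ell\le T$, and $\sigma_{T+1}\in\{-1,1\}$ is an independent uniform sign. A geometric series gives
$$|\xi_{\ell'}-\xi_\ell|+\eta^{\ell'}\le\eta^\ell\qquad\text{for }0\le\ell<\ell'. \tag{5}$$
Taking $\ell=0$ shows that Lemma 4.2 applies. If $\sigma_{T+1}=1$, then $\xi_{T+1}\in\mathbb B$ satisfies all cuts. Otherwise the last level is inconsistent. So an equilibrium exists exactly if $\sigma_{T+1}=1$.

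Let $\ell\le T$ and suppose that $d:=|\xi-\xi_\ell|>3\eta^\ell$. One cut of level $\ell$ has the value $2^{-\ell}(\eta^\ell-d)$ at $\xi$. By (5), every cut of a later level has value at least $-2^{-\ell-1}(d+\eta^\ell)$, which is strictly larger. The last term of (4) is the same for all cuts. Hence a test at a price $\pi$ with $\xi(\pi)=\xi$ returns no cut of a later level.

Simulate a deterministic algorithm, answering its $t$-th test using only the null strategy and levels $1,\dots,t$. The $t$-th simulated price $\pi_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Thus $|\xi(\pi_t)-\xi_t|\le3\eta^t$ has probability at most $12\eta$. With probability at least $1-12\eta T$, the simulation therefore agrees with the true run. The simulation is independent of $\sigma_{T+1}$, so the success probability is at most $1/2+12\eta T<2/3$. □

### 4.3. Arbitrary Objectives

For arbitrary $\Phi$ we cannot predict which strategies the solver prefers. Instead, we hide the decisive cuts among decoys that no $k$-solve can tell apart from them.

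Take $e=\delta\ge2$. A *frame* is a tuple $(\xi;\zeta_0,\dots,\zeta_e)$ of points in the interior of $\mathbb B$ such that $0$ is an interior point of $\operatorname{conv}\{\zeta_0,\dots,\zeta_e\}$. The frames form a nonempty open set. Any $e$ of the vectors $\zeta_j$ of a frame are linearly independent.

**Lemma 4.3.** *Let $\mathcal U$ be a nonempty open set of frames, let $J\subset\{0,\dots,e\}$ have $e-1$ elements, and let $M\in\mathbb N$. There are nonempty open sets $\mathcal U_1,\dots,\mathcal U_M\subseteq\mathcal U$ such that*
$$(\xi'-\xi)^\top\zeta_j>0\quad\text{for all }j\in J$$
*whenever $(\xi;\zeta)\in\mathcal U_m$ and $(\xi';\zeta')\in\mathcal U_{m'}$ with $m\ne m'$.*

*Proof.* Fix $(\xi;\zeta)\in\mathcal U$. Choose a unit vector $u$ orthogonal to all $\zeta_j$ with $j\in J$. Choose $u'$ in their span with $\zeta_j^\top u'=1$ for all $j\in J$. Put
$$\xi(t):=\xi+tu+t^2u',\qquad\zeta_j(t):=\zeta_j-2tu\quad(j\in J),$$
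and leave the other $\zeta_j$ unchanged. For $j\in J$, we obtain
$$(\xi(t')-\xi(t))^\top\zeta_j(t)=-2t(t'-t)+(t'^2-t^2)=(t'-t)^2.$$
Take $M$ distinct small values of $t$ and small neighborhoods of the resulting frames. □

*Proof of Theorem 4.1(b).* Put $L:=\binom{e+1}{2}$, $M:=\max\{8,kL\}$, and $\Lambda:=4T$.

*Step 1: The possible cuts.* Consider the complete $M$-ary tree of height $\Lambda L$. Label its inner nodes with the $L$ subsets of $\{0,\dots,e\}$ of size $e-1$. Nodes of equal depth get the same label, and the labels repeat cyclically with the depth.

Assign the set of all frames to the root. Proceeding downward, apply Lemma 4.3 to the set and the label of each inner node, and assign the resulting sets to its children. For each leaf $\ell$, pick a frame $(\xi^\ell;\zeta^\ell)$ from its set, and define
$$s(\ell,j,\sigma):=\big(\zeta_j^\ell,\ -(\xi^\ell)^\top\zeta_j^\ell-\sigma\eta\big),\qquad j\in\{0,\dots,e\},\quad\sigma\in\{0,1\}.$$
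We call $j$ the index of this cut. For sufficiently small $\eta>0$, each cut is satisfied by a point of $\mathbb B$, namely $\xi^\ell+\eta\zeta_j^\ell/\|\zeta_j^\ell\|^2$. By Lemma 4.3, we can also ensure the following.

> (∗) If $\ell\ne\ell'$ and $j$ belongs to the label of their last common ancestor, then $\xi^{\ell'}$ satisfies $s(\ell,j,\sigma)$.

Encode the null strategy and the triples $(\ell,j,\sigma)$ by distinct vectors in $\{0,1\}^b$. This needs $b=O(\Lambda L\log M)=O(T\delta^2\log\delta)$ bits. The functions $c_1$ and $h_1$ are now fixed, and only the feasible set will be random.

*Step 2: The random market.* Independently and uniformly, mark one child of every inner node and choose a bit $\sigma_\ell$ at every leaf. We regard a mark as a choice made at the parent. Include $s(\ell,j,\sigma_\ell)$ in $S$ if and only if, for every inner node $w$ above $\ell$, the index $j$ belongs to the label of $w$ or the path to $\ell$ passes through the marked child of $w$.

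The marks lead from the root to a leaf $\ell^*$. All $e+1$ cuts $s(\ell^*,j,\sigma_{\ell^*})$ belong to $S$. For any other cut $s(\ell,j,\sigma_\ell)\in S$, the path to $\ell$ leaves the marked path at the last common ancestor of $\ell$ and $\ell^*$. So $j$ belongs to the label of that node, and $\xi^{\ell^*}$ satisfies the cut by (∗).

If $\sigma_{\ell^*}=0$, then $\xi^{\ell^*}$ satisfies all of $S$. If $\sigma_{\ell^*}=1$, then a convex combination of the cuts of $\ell^*$ reads $-\eta\ge0$. By Lemma 4.2, an equilibrium exists exactly if $\sigma_{\ell^*}=0$.

*Step 3: One solve.* For $0\le r\le\Lambda$, let $w_r$ be the node of the marked path at depth $rL$. A cut is *below* $w_r$ if its leaf lies in the subtree rooted at $w_r$. Let $S_r$ consist of the cuts of $S$ that are not below $w_r$. Let $\mathcal F_r$ be the $\sigma$-algebra generated by $w_r$ and the choices at all nodes outside this subtree. Put $S_{\Lambda+1}:=S$, and let $\mathcal F_{\Lambda+1}$ be generated by all choices.

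Both $S_r$ and $\mathcal F_r$ increase with $r$, and $S_r$ is determined by $\mathcal F_r$. Given $\mathcal F_r$ with $r\le\Lambda$, the choices within the subtree of $w_r$ are independent and uniform.

We claim that for every $k$-solve whose objective is determined by $\mathcal F_r$,
$$\Pr\big[\text{the answer on }S\text{ contains a cut below }w_{r+i}\ \big|\ \mathcal F_r\big]\le kL\,M^{-i}\le M^{1-i} \tag{6}$$
for $0\le i\le\Lambda-r$.

For each label $J$, let $\tau_J$ be the best $k$-tuple formed from the null strategy and the cuts of $S$ with index in $J$. Since $k\le e-1$, the answer equals $\tau_J$ for some $J$. By Step 2, the family of cuts in $S$ with index in $J$ does not depend on the marks at nodes labeled $J$.

Condition on $\mathcal F_r$ and on all choices in the subtree of $w_r$ except the marks at nodes labeled $J$. Then $\tau_J$ is fixed. One of its cuts is below $w_{r+i}$ only if it is below $w_r$ and the marks point toward its leaf at its $i$ ancestors with label $J$ and depth in $[rL,(r+i)L)$. This has probability at most $M^{-i}$. A union bound over the $k$ entries and the $L$ labels proves (6).

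*Step 4: Adaptive solves.* Fix a deterministic algorithm, and assume without loss of generality that it makes exactly $T$ solves. Put $r_0:=0$. Let $r_t$ be the smallest $r\ge r_{t-1}$ such that all cuts in the $t$-th answer belong to $S_r$. We call $(r_1,\dots,r_T)$ the profile of the run.

Now fix a nondecreasing sequence $(r_1,\dots,r_T)$ with $r_T=\Lambda+1$. Simulate the algorithm by answering solve $t$ on $S_{r_t}$ and the null strategy. In the simulation, objective $t$ is determined by $\mathcal F_{r_{t-1}}$ and answer $t$ by $\mathcal F_{r_t}$. If $r_t>r_{t-1}$, let $A_t$ be the event that simulated answer $t$ contains a cut below $w_{r_t-1}$. Otherwise, let $A_t$ be the sure event. In both cases $A_t\in\mathcal F_{r_t}$.

Suppose that $r_t>r_{t-1}$ and $A_t$ occurs. The answer to the same objective on $S$ either equals the simulated answer or contains a cut outside $S_{r_t}$. Either way, it contains a cut below $w_{r_t-1}$. By (6),
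$$\Pr[A_t\mid\mathcal F_{r_{t-1}}]\le M^{2-(r_t-r_{t-1})},$$
and this bound is trivial if $r_t=r_{t-1}$.

If the true run has the fixed profile, it agrees with the simulation by induction, and all $A_t$ occur. The probability of this profile is therefore at most $M^{2T-\Lambda-1}$. There are $\binom{\Lambda+T}{T-1}\le2^{5T}$ such profiles. Consequently,
$$\Pr[r_T=\Lambda+1]\le2^{5T}\,8^{-2T-1}\le1/16.$$

If $r_T\le\Lambda$, the true run agrees with the run in which all solves are answered on $S_\Lambda$ and the null strategy. That run is independent of $\sigma_{\ell^*}$. The success probability is thus at most $1/2+1/16<2/3$. □

## 5. Mixed-Integer Players

For fixed $\delta$, Theorem 4.1(b) shows that $\Omega(b)$ solves are needed below the threshold if the players have $b$ binary variables. We now match this bound with a single replica.

Let $x(y)\in\{0,1\}^b$ be the binary part of $y\in Y_N$, and let $Y(x):=\{y\in Y_N:x(y)=x\}$. These sets may be infinite.

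**Assumption 1.** If $x_1,\dots,x_m$ are binary parts of strategies returned by the solver and $B=\bigcup_jY(x_j)$, then we can compute $p(B)$ or recognize that $P(B)=\emptyset$.

This task is a convex problem in $p$. For mixed-integer convex players, its separation problem is the players' convex problem with fixed binaries, so no integer decisions remain. We do not count these subproblems. In the markets of Theorem 4.1(b), every nonempty $Y(x)$ is a single point, so Assumption 1 does not affect the lower bound.

We use the reweighting method of Clarkson (1995), the sampling argument of Gärtner and Welzl (2001), and affine hashing as in Valiant and Vazirani (1986). Clarkson's rule would double the weight of $x$ at every trial price at which *some* strategy in $Y(x)$ is a profitable deviation. Modeling this directly takes one replica per trial price. We instead count the trial prices at which *one and the same* strategy is profitable.

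**Algorithm 2:** Deciding existence with one replica

Put $D:=\delta+1$ and $m:=24D^2$. In round $t=1,2,\dots$, let $\kappa_t(y):=|\{s<t:g(y,p_s)<0\}|$ and proceed as follows.

1. Repeat independently for $j=1,\dots,m$. Draw a uniformly random affine map $H:\mathbb F_2^b\to\mathbb F_2^{b+t}$, and let $z(x)$ be the number of leading zeros of $H(x)$. Maximize $\kappa_t(y)+z(x(y))$ over $Y_N$, and let $x_j$ be the binary part of the answer.
2. Put $B_t:=\bigcup_jY(x_j)$. If $P(B_t)=\emptyset$, return "no equilibrium". Otherwise, put $p_t:=p(B_t)$.
3. Test whether $p_t\in P(Y_N)$. If so, return $y^*$ and a price in $\Pi$ that projects to $p_t$.

The objective in Step 1 takes finitely many values, so it has a maximizer. Ties are broken by a fixed rule.

**Theorem 5.1.** *Let $y^*$ and price information be given, and suppose that Assumption 1 holds. Then Algorithm 2 stops almost surely, its answer is correct, and the expected number of $1$-solves is at most $50(\delta+1)^3(b+2)$.*

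*Proof.* Correctness follows from (2). For $x$ with $Y(x)\neq\emptyset$, put $\omega_t(x):=\max_{y\in Y(x)}2^{\kappa_t(y)}$. Let $Z_t:=\sum_x\omega_t(x)\le2^{b+t-1}$, and set $Z_t:=0$ if round $t$ is not reached.

Condition on the history before a round $t$ that is reached. The samples $x_j$ are independent with a common distribution $\mu$. Choose the integer $R$ with $2Z_t\le2^R<4Z_t$, so that $R\le b+t$. The events
$$\log_2\omega_t(x)+z(x)\ge R$$
have probabilities $\omega_t(x)2^{-R}$ and are pairwise independent. If the event of $x$ is the only one that occurs, then $x$ is sampled. Hence
$$\mu(x)\ge\omega_t(x)2^{-R}\big(1-Z_t2^{-R}\big)\ge\frac{\omega_t(x)}{8Z_t}. \tag{7}$$

Let $V_t$ be the set of $x$ with $p_t\notin P(Y(x))$, where $V_t:=\emptyset$ if $P(B_t)=\emptyset$. For the analysis, draw one more sample $x_{m+1}$. Let $B$ be the union of all $m+1$ sets $Y(x_j)$, and let $B_{-j}$ be the union over the indices other than $j$. Call $j$ essential if $v(B_{-j})>v(B)$.

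At most $D$ indices are essential. To see this, suppose that there is one, and apply Lemma 3.3 with $\theta$ equal to the least value $v(B_{-j})$ of an essential index. The resulting set $B'$ is covered by the sets $Y(x_j)$ of at most $D$ indices. Every other index has $B'\subseteq B_{-j}$, so $v(B_{-j})<\theta$ and $j$ is not essential.

If $x_{m+1}\in V_t$, then $m+1$ is essential, because the maximizer $p_t$ is unique. By symmetry, $\mathbb E[\mu(V_t)]\le D/(m+1)$. Only the weights in $V_t$ can grow, each by a factor of at most two. By (7), $Z_{t+1}\le Z_t(1+8\mu(V_t))$. Since
$$1+\frac{8D}{m+1}\le1+\frac1{3D}\le2^{1/(2D)},$$
we obtain $\mathbb E[Z_{T+1}]\le2^{b+T/(2D)}$ for all $T$.

Suppose that the algorithm has not stopped after $T\ge1$ rounds. For $t\le T$ we have $p_t\notin P(Y_N)$ and $P(Y_N)\subseteq P(B_t)$. Uniqueness of the maximizer gives $\psi(p_t)>v(Y_N)$. By Lemma 3.3, some $B'\subseteq Y_N$ with $|B'|\le D$ satisfies $v(B')<\min_{t\le T}\psi(p_t)$. So no $p_t$ lies in $P(B')$, and some $y\in B'$ has $\kappa_{T+1}(y)\ge T/D$. Thus $Z_{T+1}\ge2^{T/D}$.

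By Markov's inequality, more than $T$ rounds are needed with probability at most $2^{b-T/(2D)}$. The expected number of rounds is therefore at most
$$2Db+\sum_{i\ge0}2^{-i/(2D)}\le2D(b+2).$$
Each round uses at most $m+1\le25D^2$ solves. □

An error-free algorithm with at most $T/3$ solves in expectation finishes within $T$ solves with probability at least $2/3$. Theorems 4.1(b) and 5.1 therefore give the following.

**Corollary 5.2.** *Fix $(\Pi,K)$ satisfying (P4), and let $1\le k<\delta$. In the model of Section 4 with Assumption 1, the optimal worst-case expected number of $k$-solves needed to decide existence for tested players with $b$ binary variables is $\Theta(b)$ as $b\to\infty$.*

## 6. Applications in Energy Market Modeling

We return to the network market of Grübel et al. (2022, Section 4). The producer or consumer at node $u$ chooses a net withdrawal $d_u\in D_u\subseteq[d_u^-,d_u^+]$ and minimizes $c_u(d_u)+\pi_ud_u$. For a consumer, the interval is $[0,\infty)$ and $c_u$ is the negative gross surplus. For a producer with capacity $\bar y_u$, the interval is $[-\bar y_u,0]$.

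The transmission system operator (TSO) chooses flows $q$ and controls $x$ subject to arbitrary physical constraints. Its net deliveries satisfy $r_u(q)\in[d_u^-,d_u^+]$, and it minimizes $c^{\mathrm t}(q,x)-\sum_u\pi_ur_u(q)$. The market clears if $d_u=r_u(q)$ at all these nodes.

Theorem 4.1 of Grübel et al. (2022) requires smooth convex nodal problems. We assume only that each $D_u$ has at least two points. This admits piecewise linear costs, start-up costs, and minimum output levels.

Given a welfare optimum, $d_u^*$ is a best response exactly at the prices in $\Pi_u:=[\pi_u^-,\pi_u^+]\cap\mathbb R$, where
$$\pi_u^-:=\sup_{d\in D_u,\ d>d_u^*}\frac{c_u(d_u^*)-c_u(d)}{d-d_u^*},\qquad\pi_u^+:=\inf_{d\in D_u,\ d<d_u^*}\frac{c_u(d_u^*)-c_u(d)}{d-d_u^*}.$$
Call $u$ *unresolved* if $d_u^-<d_u^*<d_u^+$ and $\pi_u^-<\pi_u^+$.

**Corollary 6.1.** *Let a welfare optimum of this market be given. If some $\Pi_u$ is empty, then no equilibrium exists. Otherwise, existence is decided by Problem (RP) with one replica of the TSO per unresolved node, followed by one best-response test for the TSO.*

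*Proof.* The first claim follows from Proposition 2.1. For the second, let $N$ consist of the TSO, and put $\Pi:=\prod_u\Pi_u$. Let $K:=\prod_uK_u$, where $K_u$ is $\mathbb R_{\le0}$ if $d_u^*=d_u^-$, is $\mathbb R_{\ge0}$ if $d_u^*=d_u^+$, and is $\mathbb R$ otherwise. Properties (P1) and (P2) hold by construction. Property (P3) holds because the TSO's trade at $u$ is $-r_u(q)$.

Since $D_u$ has a second point, $\pi_u^-$ is finite in the first case and $\pi_u^+$ is finite in the second. Hence (P4) holds with $a_u=-1$, $1$, and $0$ in the three cases. Every nonempty face $F(\nu)$ with $\nu\in\operatorname{ri}K$ fixes the prices at all nodes that are not unresolved, and $F(a)$ fixes no others. So $\delta$ is the number of unresolved nodes, and Theorem 3.4 applies. □

Under the assumptions of Grübel et al. (2022), no node is unresolved, and we recover their Theorem 4.1. If their production costs are replaced by convex piecewise linear ones, then $\delta$ is the number of producers operating at an interior breakpoint, whatever the size of the network.

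## 7. Conclusion

Every market of the form (1) with a welfare optimum can be decided by one replica problem and one price test. The available price and trade information determines how many replicas are needed. If strategy sets are accessed only through a global solver, this number is exactly the efficient dimension $\delta$. Price bounds and extremal trades are thus a way to reach $\delta=0$, but they are not required for a critical price theorem.

Several questions remain. First, our bounds on the number of single-replica solves differ by a factor polynomial in $\delta$. Second, conic convex players lead to nonpolyhedral price sets, for which we have not determined the threshold. Third, the lower bounds concern general strategy sets, and particular flow models may allow fewer replicas. Finally, the numerical behavior of (RP) on power and gas networks has yet to be studied.
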